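# A short proof of consistency for a test of invariance and equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric variation test of Christie and Aston checks whether a regression function respects a given symmetry. Their main theorem says that the test is consistent. We give a short, self-contained proof, made of one lemma on shifted noise and one second moment bound. It covers responses in any finite dimensional normed space and any number of draws $m\to\infty$, including the original choice $m=n$. We spell out three conventions that the original argument uses, and show that the statement is false if they are omitted.

## 1 Introduction

Symmetry is common in the things we measure. The energy of a molecule does not change when the molecule is rotated, and the forces on its atoms rotate with it. A model can gain accuracy from such a rule, but it acquires a lasting bias if the rule is wrong.

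Christie and Aston [1] proposed a way to check the rule first. Transform an observation, find the observation whose covariate is closest to the transformed one, and ask whether the two responses are further apart than smoothness and noise can explain. Their Proposition 1 says that repeating this comparison eventually exposes a false symmetry. In this paper we give a simpler proof of that result. We never need the distribution of the test statistic, because it is enough to understand two comparisons at a time.

## 2 Background and our contributions

Let $(\mathcal X,d)$ be a metric space and let $(\mathcal Y,|\cdot|)$ be a normed space. The theorem assumes a Lebesgue density on $\mathcal Y$, so $\mathcal Y$ is finite dimensional. We observe $Y_i=f(X_i)+\epsilon_i$ for $1\le i\le n$. The $X_i$ are i.i.d. with law $\mu_X$, and the $\epsilon_i$ are i.i.d. and independent of the $X_i$. A group $G$ acts on $\mathcal X$ by $g\cdot x$, and acts linearly on $\mathcal Y$ by $g\star y$, preserving the law of the noise. All maps are measurable. The function $f$ is **equivariant** if, for each $g\in G$, we have $f(g\cdot X_1)=g\star f(X_1)$ almost surely. **Invariance** is the case where $\star$ is trivial.

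The proof in [1] rests on three lemmas: convergence of nearest neighbours, a shift inequality obtained by differentiation, and a comparison of binomial laws through the de Moivre–Laplace theorem. It joins them by stochastic domination. Two points are left unproved. First, the shift inequality is treated only on $\mathbb R$, and it is applied to a difference of two errors whose density is not shown to be decreasing. Second, the test statistic is taken to be binomial, although all of its terms reuse the same data.

The same authors later gave a consistency result for invariance of real valued functions, with a condition on how group elements are sampled and with $m$ growing more slowly than $n$ [2, Proposition 5.2 of the arXiv version]. As that setting excludes $m=n$, we compare our argument only with the proof in [1]. Different tests, for symmetry of conditional distributions, are studied in [3].

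Our proof makes two simplifications.

- We reduce the shift inequality to errors that are uniform on balls (Lemma 2). Strictness can then be read off from the radii, and no derivatives are needed. The weak inequality takes one sentence on $\mathbb R$ and one paragraph for a general norm.
- We show that two comparisons are asymptotically independent, and finish with Chebyshev's inequality. This removes the binomial law of the statistic, the stochastic domination and the normal approximation. It also needs no relation between $m$ and $n$.

The tools are classical. The weak form of Lemma 2 belongs to the theory of Anderson [4] and Sherman [5], and mixing uniform laws is Khinchin's device. The symmetrisation we use is Steiner's [6], applied along the coordinate axes as in the usual proof of the isodiametric inequality [7]. The nearest neighbour estimate goes back to Cover and Hart [8], and Henze [9] proves consistency of a two-sample nearest neighbour test by examining two terms at a time. The limit of a single comparison is identified in [1]. None of these results is assumed in Appendix A.

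## 3 Asymmetric Variation Test

### 3.1 Methodology

The inputs are a bound $V$ with $|f(x)-f(y)|\le V(x,y)$, a law $\mu_g$ on $G$, a threshold $t>0$, a noise tail bound $p_t$, and a number of draws $m$.

> **Algorithm 1** (Christie and Aston [1]).
>
> 1. For $j=1,\dots,m$, independently draw $g_j\sim\mu_g$ and a uniform index $I(j)\in\{1,\dots,n\}$.
> 2. Put $Z_j=g_j\cdot X_{I(j)}$, and let $X_{J(j)}$ be a point of the sample nearest to $Z_j$.
> 3. Put $D_j=|g_j\star Y_{I(j)}-Y_{J(j)}|-V(Z_j,X_{J(j)})$ and $N=\#\{j:D_j\ge t\}$.
> 4. Return $p_{val}=\sum_{k=N}^m\binom mk p_t^k(1-p_t)^{m-k}$.

Ties may be broken by any fixed rule that ignores the responses, or afresh at random. Thus the draws are i.i.d. given the data.

### 3.2 Choices of $V$ and of $g$

Take $g\sim\mu_g$ and $X\sim\mu_X$, independent of each other and of the noise, and write
$$\phi=g\star f(X)-f(g\cdot X),\qquad \eta=\epsilon_1-\epsilon_2 .$$
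The argument in [1] relies on three conventions that are not listed in its proposition.

- **(C1)** For each $x$, $V(x,y)\to0$ as $y\to x$.
- **(C2)** Under the alternative $H_1$ that $f$ is not equivariant, $\mathbb P(\phi\ne0)>0$.
- **(C3)** The indices $I(1),J(1),I(2),J(2)$ are distinct with probability tending to $1$.

The first two are asserted in the course of the proof in [1, Appendix A]. The third is used there when the errors in the comparisons are treated as independent; see also the discussion of shared neighbours in [1, Section 3.1]. Read without these conventions, the proposition is false (Appendix B).

All three hold in the usual setting. Every Hölder bound satisfies (C1). Given (C1) and dense support, (C2) holds if $G$ acts continuously and $\mu_g$ gives positive mass to each member of a generating set. Given dense support, (C3) holds if $\mu_X$ has no atoms and $\mathbb P(g\cdot X=X)=0$. These two facts are checked in Appendix B.

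### 3.3 Consistency of this test

**Proposition 1.** *Adopt (C1)–(C3), fix $t>0$, and let $m=m_n\to\infty$. Assume that $\mu_X$ has dense support, that $p_t=\mathbb P(|\epsilon_1+\epsilon_2|>t)$, and that the noise has a Lebesgue density which is a decreasing function of $|y|$. Then under $H_1$, $p_{val}\to0$ in probability.*

The proof is in Appendix A. The case $m=n$ is the theorem of [1]. Here "decreasing" means strictly decreasing, as it does in the proof in [1]. Appendix B deals with the weaker reading as well: the conclusion holds for non-increasing densities whenever $p_t>0$, and can fail when $p_t=0$.

## 4 Conclusion

**Loose noise bounds.** The proof shows that $N/m$ converges to $q=\mathbb P(|\phi+\eta|>t)$. So the test is consistent for any input $p_t<q$, while $p_{val}\to1$ for any $p_t\in(q,1]$. This identifies the noise threshold mentioned in [1, Section 3.3].

**Limitations.** Like the original theorem, the result concerns power against a fixed alternative. It gives no rate, and it makes no claim about the size of the test under the null hypothesis.

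## A Appendix: Proof of Consistency

One lemma is needed.

**Lemma 2.** *If the noise has a density $h(|y|)$ with $h$ strictly decreasing, then $\mathbb P(|a+\eta|\le t)<\mathbb P(|\eta|\le t)$ for all $a\ne0$ and $t>0$.*

*Proof.* The measure $\nu=-dh$ gives positive mass to every open interval in $(0,\infty)$, and $h(|y|)=\int\mathbf 1\{|y|\le r\}\,\nu(dr)$ for almost every $y$. By Fubini's theorem,
$$\mathbb P(|a+\eta|\le t)=\iint\operatorname{vol}(K_a)\,\nu(dr)\,\nu(ds),\qquad K_a=\{(x,y):|x|\le r,\ |y|\le s,\ |a+x-y|\le t\}.\tag{1}$$
Suppose that $r+s<t<r+s+|a|$. Then the third constraint removes nothing in the definition of $K_0$, while for $K_a$ it removes all points near $(ra,-sa)/|a|$. So $\operatorname{vol}(K_a)<\operatorname{vol}(K_0)$ on a non-empty open set of pairs $(r,s)$. It remains to show that $\operatorname{vol}(K_a)\le\operatorname{vol}(K_0)$ for all pairs.

If $\mathcal Y=\mathbb R$, then $\operatorname{vol}(K_a)$ is the integral of the even trapezoid $\mathbf 1_{[-r,r]}*\mathbf 1_{[-s,s]}$ over $[-a-t,-a+t]$, which is largest when $a=0$.

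In general, $K=K_a$ and $L=K_0$ are compact convex sets, and $K-K\subseteq2L$ by the triangle inequality. Fix linear coordinates on $\mathcal Y^2$. Slide every chord of $K$ and of $L$ parallel to the first axis along its line, until its midpoint has first coordinate $0$. This preserves volumes by Fubini's theorem. It preserves convexity and compactness, because chord length is concave and upper semicontinuous. It also preserves $K-K\subseteq 2L$: the difference of two chords of $K$ is no longer than the chord of $2L$ on the same line, and both are now centred. Repeat for each remaining axis. Each step creates one coordinate reflection symmetry and keeps the earlier ones, so at the end $K=-K$. Then $2K\subseteq K-K\subseteq2L$, which gives $\operatorname{vol}(K)\le\operatorname{vol}(L)$. $\square$

*Proof of Proposition 1.* Let $q=\mathbb P(|\phi+\eta|>t)$. The noise is symmetric, so $p_t=\mathbb P(|\eta|>t)$. Conditioning on $\phi$, Lemma 2 and (C2) give $q>p_t$. We show that $N/m\to q$.

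Put $\phi_j=g_j\star f(X_{I(j)})-f(Z_j)$ and $\eta_j=g_j\star\epsilon_{I(j)}-\epsilon_{J(j)}$. Every open ball $B(z,\rho)$ has positive mass, so by dominated convergence
$$\mathbb P\big(d(Z_j,X_{J(j)})\ge\rho\big)\le\mathbb E\Big[\big(1-\mu_X(B(g\cdot X,\rho))\big)^{n-1}\Big]\to0\qquad(\rho>0).\tag{2}$$
The law of $Z_j$ does not depend on $n$, so the triangle inequality and (C1) give
$$\big|D_j-|\phi_j+\eta_j|\big|\le2V(Z_j,X_{J(j)})\overset{p}{\to}0.\tag{3}$$

Given $I(1)\neq I(2)$, the variables $\phi_1,\phi_2$ are independent copies of $\phi$. Given all covariates, indices and group elements, $\eta_1,\eta_2$ are independent copies of $\eta$ whenever the four indices in (C3) are distinct. Both conditions hold with probability tending to $1$, so the law of $(\phi_1,\eta_1,\phi_2,\eta_2)$ converges to that of two independent copies of $(\phi,\eta)$. By (3), $(D_1,D_2)$ converges in law to two independent copies of $|\phi+\eta|$.

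This variable has no atom at $t$, because $\eta$ has a density. Writing $\xi_j=\mathbf 1\{D_j\ge t\}-q$, we therefore have $\mathbb E[\xi_1\xi_2]\to0$. The draws are exchangeable, so
$$\mathbb E\big[(N/m-q)^2\big]\le\frac1m+\big|\mathbb E[\xi_1\xi_2]\big|\to0 .$$

Finally, let $M\sim\mathrm{Binom}(m,p_t)$ be independent of $N$. By Chebyshev's inequality, $M/m\to p_t$ and $N/m\to q>p_t$ in probability. Hence $\mathbb E[p_{val}]=\mathbb P(M\ge N)\to0$. $\square$

## B Appendix: Scope of the Hypotheses

Nothing in this appendix is used in the proof above.

### B.1 Checking the conventions

We verify the two claims at the end of Section 3.2.

For (C2), suppose that $\phi=0$ almost surely. For each generator $g$, the identity $f(g\cdot x)=g\star f(x)$ then holds on a dense set. It holds everywhere, since (C1) makes $f$ continuous. The identity passes to products and inverses, so $f$ is equivariant.

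For (C3), each group element acts injectively, so $g\cdot X$ has no atoms. Given $I(1)\ne I(2)$, the points $X_{I(1)},Z_1,X_{I(2)},Z_2$ are therefore almost surely distinct, and their joint law does not depend on $n$. By (2), with probability tending to $1$ they remain distinct when each $Z_j$ is replaced by $X_{J(j)}$.

### B.2 Effect of a non-increasing density

**Proposition 3.** *Lemma 2 and Proposition 1 remain true for non-increasing $h$, provided that $\mathbb P(|\eta|>t)>0$.*

*Proof.* We use the Brunn–Minkowski inequality with its equality case [10]: if compact convex sets $A,A'$ have the same volume $v>0$, then $\operatorname{vol}((A+A')/2)\ge v$, with equality only if they are translates.

The hypothesis forces $\nu((t/2,\infty))>0$. So the pairs with $|r-s|\le t\le r+s$ have positive mass in (1), and it suffices to prove strictness for these. Suppose that $\operatorname{vol}(K_a)=\operatorname{vol}(K_0)$. Since $(K_a-K_a)/2\subseteq K_0$, the equality case shows that $-K_a$ is a translate of $K_a$. Thus $(K_a-K_a)/2$ is a translate of $K_a$, and it equals $K_0$ by comparing volumes. Write $K_a=K_0+(b,c)$.

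Taking $x$ and $y$ collinear shows that $x$, $y$ and $x-y$ range over the whole balls of radii $r$, $s$ and $t$ as $(x,y)$ ranges over $K_0$. A ball contains no other translate of itself. The three constraints defining $K_a$ therefore give $b=0$, $c=0$ and $a+b-c=0$, so $a=0$. The proof of Proposition 1 is unchanged. $\square$

### B.3 Effect of omitting the conventions

Let $\mathcal X=\mathcal Y=\mathbb R$, and let $G=\{\pm1\}$ act by multiplication on $\mathcal X$ and trivially on $\mathcal Y$. Take $f(x)=\frac12\sin x$, which is not invariant, with $m=n$ and $p_t$ tight. Unless stated otherwise, $V(x,y)=|x-y|$, $g=-1$, and the covariates and errors are standard normal.

If $c<p_t$, then $p_{val}\ge\mathbb P(M\ge cm)\to1$ on the event $\{N/m\le c\}$. So the test is inconsistent if this event has probability bounded away from zero. By Markov's inequality, this happens for some $c<p_t$ whenever $\sup_n\mathbb E[N/m]<p_t$.

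**Example 4** (A bound that does not vanish). Take $V(x,y)=2$ for $x\neq y$, the bound for the class of functions with values in $[-1,1]$. Then $D_j\le|\eta_j|-1$ almost surely, so $\mathbb E[N/m]\le\mathbb P(|\eta|\ge t+1)<p_t$.

**Example 5** (Sampling the identity). If $g_j=1$ then $J(j)=I(j)$ and $D_j=0$ almost surely. So taking $g=1$, which violates (C2), gives $p_{val}=1$. If $g$ is uniform on $G$, then only (C3) fails. In that case $\mathbb E[N/m]\le\frac12$, which is less than $p_t$ for small $t$.

**Example 6** (A shared neighbour). Let $\mu_X=(1-\gamma)\delta_1+\gamma N(0,1)$. With probability tending to $1$, all draws with $X_{I(j)}=1$ use the same neighbour $X_J$ of $-1$. The event $|Y_J-f(1)|\le\gamma$ has probability bounded away from zero, and on it
$$N/m\le\gamma+\mathbb P(|\epsilon_1|\ge t-\gamma)+o_p(1).$$
For small $\gamma$, the constant on the right is less than $p_t=\mathbb P(\sqrt2\,|\epsilon_1|>t)$.

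**Example 7** (Flat noise with $p_t=0$). Let the errors be uniform on $[-1,1]$ and take $t=4$. Then every $D_j\le3$, so $N=0$ and $p_{val}=1$.
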